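# Multiclass Classification with a Reject Option Using Sublogarithmically Many Scores per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many of the learned scores a convex surrogate has to read on one training example in $n$-class classification with a reject option of cost $\alpha$. The binary encoded predictions (BEP) surrogate of Ramaswamy, Tewari and Agarwal reads $\lceil\log_2 n\rceil$ scores, one for each bit of the label. We show that this is not optimal. For $\alpha=\frac12$ we construct a piecewise linear surrogate that reads $o(\log n)$ scores, satisfies the same excess risk bound as BEP with the same constant, and has range $2+o(1)$ where BEP has range $2$. We also show that every convex surrogate with constant range and such a bound reads $\Omega(\log n/\log\log n)$ scores, whatever its dimension. This lower bound is attained up to a constant factor for every fixed $\alpha\in(0,\frac12)$, and up to a factor $O(\log\log\log n)$ for $\alpha=\frac12$.

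## 1 Introduction

A classifier with a reject option may decline to name a class and pay a fixed price instead. Let the classes be $[n]=\{1,\dots,n\}$, and let $n+1$ stand for declining. The abstain($\alpha$) loss is

$$
\ell^\alpha(y,t)=\begin{cases}0&\text{if } t=y,\\ \alpha&\text{if } t=n+1,\\ 1&\text{otherwise.}\end{cases}
$$

An optimal classifier names the most likely class when its conditional probability is at least $1-\alpha$, and abstains otherwise (Chow, 1970).

Consistent convex surrogates for $n=2$ were analyzed by Bartlett & Wegkamp (2008) and Yuan & Wegkamp (2010). For general $n$ and $\alpha\le\frac12$, Ramaswamy et al. (2015) gave linear excess risk bounds for three piecewise linear surrogates. Two of them use $n$ scores, as do the later methods of Ni et al. (2019) and Charoenphakdee et al. (2021). The third, BEP, uses only $\lceil\log_2 n\rceil$ scores, and its authors attribute its training speed to this fact.

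Work on the limits of such savings has concentrated on the *dimension* of a surrogate, the total number of functions it learns (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2020; 2021; Nueve et al., 2024). However, a subgradient step on an example $(x,y)$ evaluates and updates only the functions on which the loss of label $y$ depends. We call the largest number of such functions the *width* of the surrogate.

Label trees are designed to keep this quantity small. Hierarchical softmax has dimension $n-1$ and width $\lceil\log_2 n\rceil$ (Morin & Bengio, 2005), and the filter tree is a consistent reduction of logarithmic cost (Beygelzimer et al., 2009). Busa-Fekete et al. (2019) prove an entropy lower bound on a closely related cost within the class of probabilistic label trees.

Two classical arguments suggest that width of order $\log n$ is necessary.

- If every two classes are told apart by the sign of a score that both read, then the classes occupy disjoint subcubes, and some class reads $\log_2 n$ scores (Hansel, 1964).
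- If all classes read the same $k$ scores, one can pack several bits into a score, but only by making the loss steep. The volume argument of Danzer & Grünbaum (1962) shows that $n\le 2^{O(k)}$ if the loss is to stay bounded relative to its excess risk bound.

We show that both obstacles can be avoided at once. Our surrogate, which we call the *layered encoded predictions* (LEP) surrogate, stores an unbounded number of bits per score while its range stays bounded. A short packing argument shows that this cannot be pushed much further. In the table below every surrogate is scaled so that its excess risk bound has constant $1$. The range, defined in Section 2, is the loss charged for a confident wrong prediction.

| Surrogate | Cost $\alpha$ | Range | Width |
|---|---|---|---|
| BEP | $\le\frac12$ | $2$ | $\lceil\log_2 n\rceil$ |
| LEP (Theorem 2) | $\frac12$ | $2+o(1)$ | $O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right)$ |
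| LEP variant (Theorem 3) | fixed, $<\frac12$ | $O(1)$ | $O\!\left(\frac{\log n}{\log\log n}\right)$ |
| Any convex surrogate (Theorem 4) | fixed, $>0$ | $(\log n)^{O(1)}$ | $\Omega\!\left(\frac{\log n}{\log\log n}\right)$ |

These results are asymptotic. The constants in the constructions are very large, and their dimension is bounded only by $O(n\log n)$, so we do not propose them as practical replacements for BEP. Width counts scores read in training. It does not measure bit operations or the cost of prediction.

### 1.1 Overview

Section 2 defines width and range. Section 3 describes the layered encoding. Section 4 builds the LEP surrogate from it and gives its excess risk bound, and Section 5 treats $\alpha<\frac12$. Section 6 gives the lower bound, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

Logarithms are to base $2$, and $n\ge2$. A *surrogate* is a function $\psi:[n]\times\mathbb R^d\to\mathbb R_+$ that is convex in its second argument. It is used with a predictor $\mathrm{pred}:\mathbb R^d\to[n+1]$.

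For a distribution $D$ on $\mathcal X\times[n]$, we write $\mathrm{er}^{\ell^\alpha}_D[h]$ and $\mathrm{er}^\psi_D[\mathbf f]$ for the expected losses of measurable functions $h:\mathcal X\to[n+1]$ and $\mathbf f:\mathcal X\to\mathbb R^d$. Their infima are $\mathrm{er}^{\ell^\alpha,*}_D$ and $\mathrm{er}^{\psi,*}_D$. We say that $(\psi,\mathrm{pred})$ has a *unit excess risk bound* for $\ell^\alpha$ if, for all $D$ and $\mathbf f$,

$$
\mathrm{er}^{\ell^\alpha}_D[\mathrm{pred}\circ\mathbf f]-\mathrm{er}^{\ell^\alpha,*}_D\;\le\;\mathrm{er}^{\psi}_D[\mathbf f]-\mathrm{er}^{\psi,*}_D .\tag{1}
$$

Let $\boldsymbol\psi(\mathbf u)$ and $\boldsymbol\ell^\alpha_t$ be the vectors with entries $\psi(y,\mathbf u)$ and $\ell^\alpha(y,t)$. By conditioning on the instance, (1) is equivalent to

$$
\mathbf p^\top\boldsymbol\ell^\alpha_{\mathrm{pred}(\mathbf u)}-\min_t\mathbf p^\top\boldsymbol\ell^\alpha_t\;\le\;\mathbf p^\top\boldsymbol\psi(\mathbf u)-\inf_{\mathbf u'}\mathbf p^\top\boldsymbol\psi(\mathbf u')\tag{2}
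$$

for all $\mathbf u$ and all probability vectors $\mathbf p$. We call the left side of (2) the *regret*.

**Definition.** A surrogate has *width at most $k$* if, for each $y$, the function $\psi(y,\cdot)$ depends on at most $k$ coordinates. It has *range at most $R$* if, for each $y$, the function $\psi(y,\cdot)$ has a minimizer $\mathbf u_y$ with $\psi(t,\mathbf u_y)\le R$ for all $t\in[n]$.

Some normalization such as the range is needed, because any linear excess risk bound can be turned into (1) by rescaling $\psi$.

For $n=2^d$ and a bijection $B:[n]\to\{\pm1\}^d$, the BEP surrogate is

$$
\psi^{\rm BEP}(y,\mathbf u)=\Big(\max_{j\in[d]}B_j(y)u_j+1\Big)_+ .
$$

Its predictor with threshold $\tau\in(0,1)$ returns the class whose loss is below $1-\tau$, and abstains if there is none. Theorem 2 of Ramaswamy et al. (2015) bounds the excess $\ell^{1/2}$-risk by the excess BEP risk divided by $2\min(\tau,1-\tau)$. So BEP has width $\log n$, range $2$, and a unit excess risk bound at $\tau=\frac12$.

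## 3 The Layered Encoding

The encoding stores several bits as the digits of one real number. Reading a fine digit takes a steep function, which becomes very large on a class whose coarse digits are different. We arrange that such a class stops sharing coordinates soon after the difference occurs, and that finer digits are read by averaging over longer blocks. The large values then occupy a negligible part of each average.

Stacking codewords at decreasing amplitudes is the idea of superposition coding (Cover, 1972). Block codes of geometrically growing lengths are familiar from constructions of tree codes (Schulman, 1996; Gelles, 2017).

**Parameters.** Let $b\ge250$ be a multiple of $4$, and suppose that $\log n\ge b^2$. Put

$$
L=\left\lfloor\frac{\log\log n}{2\log b}\right\rfloor\ge1,\qquad \eta=\frac{19000}{b}.
$$

Let $N$ be the least multiple of $b^L$ that is at least $6\log n/L$. Since $b^L\le\sqrt{\log n}$,

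$$
N\le\frac{6\log n}{L}+\sqrt{\log n}=O\!\left(\frac{\log n\,\log b}{\log\log n}\right).\tag{3}
$$

**Words.** For each level $j\in[L]$, cut the positions $1,\dots,N$ into consecutive *blocks* of length $b^j$. Fix a code $C_j\subseteq\{0,1\}^{b^j}$ with minimum Hamming distance at least $b^j/4$ and at least $2^{b^j/6}$ elements. Such a code exists by the Gilbert–Varshamov bound (Gilbert, 1952), since the binary entropy of $\frac14$ is less than $\frac56$.

A *word* is an array $\xi\in\{0,1\}^{L\times N}$ whose $j$th row, restricted to each block of level $j$, lies in $C_j$. We call this restriction the *content* of the block. There are at least $2^{LN/6}\ge n$ words, so we can give each class $y$ its own word $\xi(y)$.

The *symbol* of $y$ at position $c$ is

$$
s_c(y)=\sum_{j=1}^L\xi_{j,c}(y)\,5^{-j}.
$$

It belongs to the set $\mathcal K$ of numbers $\sum_{j=1}^L a_j5^{-j}$ with digits $a_j\in\{0,1\}$.

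Order all blocks by their right endpoints, with lower levels first in case of a tie. For $y\ne t$, let $\lambda(y,t)$ be the level of the first block in which the contents of $y$ and $t$ differ.

**Coordinates.** The *history* $H_c(y)$ is the list of the contents in $\xi(y)$ of all blocks that end strictly before position $c$. The coordinates of $\mathbb R^d$ are indexed by the triples $(c,H,r)$, where $c\in[N]$, $H$ is the history at $c$ of some class, and $r\in\{0,1,2,3\}$. Class $y$ will read only the $4N$ coordinates

$$
S(y)=\{(c,H_c(y),r):c\in[N],\ 0\le r\le3\}.
$$

Its *encoding* $E(y)\in\mathbb R^d$ has entry $s_c(y)^r$ at $(c,H_c(y),r)$, with $0^0=1$, and is zero outside $S(y)$.

**Tests.** Let $T(v)=(3v-v^3)/2$. For distinct $s,s'\in\mathcal K$, define the cubic

$$
P_{s,s'}(\zeta)=T\!\left(\frac{2\zeta-s-s'}{s-s'}\right)=\sum_{r=0}^3P^{(r)}_{s,s'}\,\zeta^r .
$$

A *test of level $j$* for class $y$ is specified by

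- a block $I$ of level $j$,
- a subset $J\subseteq I$ with $|J|=b^j/4$, and
- for each $c\in J$, a number $s'_c\in\mathcal K$ that first differs from $s_c(y)$ in digit $j$.

The test is the linear function

$$
g(\mathbf u)=\frac1{|J|}\sum_{c\in J}\sum_{r=0}^3P^{(r)}_{s_c(y),s'_c}\;u_{(c,H_c(y),r)} .
$$

Let $G_j(y)$ be the finite set of these tests. They depend only on the coordinates in $S(y)$. The next lemma, proved in Appendix A, contains everything else that we need about them.

**Lemma 1.** *Let $y\ne t$ be classes, and let $\lambda=\lambda(y,t)$.*

*(a) For every $j$ and every $g\in G_j(y)$, we have $g(E(y))=1$.*

*(b) There is a test $g\in G_\lambda(y)$ with $-g\in G_\lambda(t)$.*

*(c) For every $j$ and every $g\in G_j(y)$,*

$$
g(E(t))\ge\begin{cases}0&\text{if } j<\lambda,\\-1&\text{if } j=\lambda,\\-1-\eta&\text{if } j>\lambda.\end{cases}
$$

## 4 Excess Risk Bounds for the LEP Surrogate

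If $\eta$ were zero, we could imitate BEP and use the largest hinge loss $(1-g(\mathbf u))_+$ over the tests of $y$. But consistency requires the decision to change at probability exactly $\frac12$, so even a small error has to be removed. The error in Lemma 1(c) occurs only when $j>\lambda$, and we absorb it by giving the lower levels slightly more weight. A second copy of the scores, with equal weights, keeps the threshold at $\frac12$.

Take $b=4\lceil(\log\log n)^2\rceil$, so that $L\eta=O(1/\log\log n)$. Let $n$ be large enough that Section 3 applies and $2L\eta\le1$. Put

$$
w_j=(2L-j)\,\eta\qquad(j\in[L]).
$$

For $\mathbf z=(\mathbf u,\mathbf v)\in\mathbb R^d\times\mathbb R^d$ and $\tau\in(0,1)$, define

$$
\psi^{\rm LEP}(y,\mathbf z)=\Big(\max_{j\in[L]}\ \max_{g\in G_j(y)}\big[w_j(1-g(\mathbf u))+1-g(\mathbf v)\big]\Big)_+ ,
$$

$$
\mathrm{pred}^{\rm LEP}_\tau(\mathbf z)=\begin{cases}y&\text{if }\psi^{\rm LEP}(y,\mathbf z)<1-\tau,\\ n+1&\text{if there is no such } y.\end{cases}
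$$

By Lemma 1(b), the losses of two distinct classes sum to at least $2$, so the predictor is well defined. The following theorem is proved in Appendix B.

**Theorem 2.** *For all sufficiently large $n$, the surrogate $\psi^{\rm LEP}$ is piecewise linear, and has width*

$$
O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right)
$$

*and range at most $2+O(1/\log\log n)$. For all $\tau\in(0,1)$, all $D$ and all $\mathbf f:\mathcal X\to\mathbb R^{2d}$,*

$$
\mathrm{er}^{\ell^{1/2}}_D[\mathrm{pred}^{\rm LEP}_\tau\circ\mathbf f]-\mathrm{er}^{\ell^{1/2},*}_D\;\le\;\frac{\mathrm{er}^{\psi^{\rm LEP}}_D[\mathbf f]-\mathrm{er}^{\psi^{\rm LEP},*}_D}{2\min(\tau,1-\tau)} .
$$

**Remark:** The proof compares $\mathbf z$ only with the $2n$ points $(E(t),E(t))$ and $(E(t),\mathbf 0)$. The bound therefore also holds if predictions are confined to the convex hull of these points. On that set the loss never exceeds $2+O(1/\log\log n)$.

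**Remark:** The tests need not be enumerated. In each block, maximize separately at each position over the at most $2^L$ choices of $s'_c$, and then average the largest quarter of the results. Given the word of $y$ and the scores that it reads, this computes the loss and a subgradient in $O(\log^{3/2}n)$ arithmetic operations.

## 5 Abstain($\alpha$) Loss for $\alpha<\frac12$

The factor $\log\log\log n$ in Theorem 2 arises because the weights $w_j$ accumulate over $L$ levels, which forces $b$ to grow with $n$. When $\alpha<\frac12$, a class worth predicting outweighs all other classes together by at least $\kappa=1-2\alpha$. This margin absorbs the error $\eta$, so $b$ can be constant.

Take $b=4\lceil9500/\kappa\rceil$, so that $\eta\le\kappa/2$. Let

$$
\phi(y,\mathbf u)=\Big(\max_{j\in[L]}\ \max_{g\in G_j(y)}\big[1-g(\mathbf u)\big]\Big)_+ .
$$

For $(\mathbf u,v)\in\mathbb R^d\times\mathbb R$, define

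$$
\psi^{{\rm LEP},\alpha}(y,(\mathbf u,v))=\frac{12}{\kappa}\,\phi(y,\mathbf u)+2\max\Big\{\phi(y,\mathbf u)-\tfrac12,\ v,\ 0\Big\}-2(1-\alpha)\min(v,1),
$$

$$
\mathrm{pred}^{{\rm LEP},\alpha}(\mathbf u,v)=\begin{cases}y&\text{if }\phi(y,\mathbf u)\le\frac12\text{ and }v\le\frac12,\\ n+1&\text{if there is no such } y.\end{cases}
$$

Here $\mathbf u$ proposes at most one class, and the extra score $v$ decides whether to accept it. The following theorem is proved in Appendix C.

**Theorem 3.** *Let $\alpha\in(0,\frac12)$ and $\log n\ge b^2$. Then $\psi^{{\rm LEP},\alpha}$ is a piecewise linear surrogate with range at most $34/\kappa$ and width*

$$
O\!\left(\log\frac2\kappa\cdot\frac{\log n}{\log\log n}\right).
$$

*With the predictor $\mathrm{pred}^{{\rm LEP},\alpha}$, it has a unit excess risk bound for $\ell^\alpha$.*

## 6 A Lower Bound on the Width

We now show that no convex surrogate does substantially better. There is no restriction on the dimension, on the predictor, or on which classes share which coordinates. The proof is in Appendix D.

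**Theorem 4.** *Let $\alpha\in(0,1]$. Suppose that a surrogate with width at most $k$ and range at most $R$ has, with some predictor, a unit excess risk bound for $\ell^\alpha$. Then*

$$
n\le\left(\frac{2k^2R}{\alpha}\right)^k .
$$

*In particular, if $R/\alpha$ is bounded, then $k\ge\left(\frac12-o(1)\right)\log n/\log\log n$.*

**Remark:** The proof uses only distributions in which the label is deterministic. It also covers nonlinear bounds. Suppose that a nondecreasing function $F$ is applied to the right side of (1), and that $F(\delta)<\alpha$ for some $\delta>0$. Then the same proof gives the theorem with $\delta$ in place of $\alpha$.

Let $k^*(n,\alpha,R)$ be the least width of a surrogate with range at most $R$ and a unit excess risk bound for $\ell^\alpha$. Theorems 2, 3 and 4 give the following.

**Corollary 5.** *For fixed $\alpha\in(0,\frac12)$ and fixed $R\ge34/(1-2\alpha)$,*

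$$
k^*(n,\alpha,R)=\Theta\!\left(\frac{\log n}{\log\log n}\right).
$$

*For fixed $R>2$,*

$$
\Omega\!\left(\frac{\log n}{\log\log n}\right)\le k^*\!\left(n,\tfrac12,R\right)\le O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right).
$$

## 7 Conclusion

A convex surrogate with a linear excess risk bound and constant range need not read one score for each bit of the label. For every fixed cost $\alpha\in(0,\frac12)$, the right number of scores is $\Theta(\log n/\log\log n)$. At cost $\frac12$, the guarantee of BEP can be kept with $o(\log n)$ scores, but we have not closed the remaining factor of $\log\log\log n$. We also do not know whether sublogarithmic width is compatible with constant range when $\alpha>\frac12$.

## References

Bartlett, P. L. and Wegkamp, M. H. Classification with a reject option using a hinge loss. *JMLR*, 9:1823–1840, 2008.

Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments. In *ALT*, 2009. arXiv:0902.3176.

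Busa-Fekete, R., Dembczyński, K., Golovnev, A., Jasinska, K., Kuznetsov, M., Sviridenko, M., and Xu, C. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

Charoenphakdee, N., Cui, Z., Zhang, Y., and Sugiyama, M. Classification with rejection based on cost-sensitive classification. In *ICML*, 2021.

Chow, C. K. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 16:41–46, 1970.

Cover, T. M. Broadcast channels. *IEEE Trans. Inf. Theory*, 18:2–14, 1972.

Danzer, L. and Grünbaum, B. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 79:95–99, 1962.

Erdős, P. and Rado, R. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

Finocchiaro, J., Frongillo, R., and Waggoner, B. Embedding dimension of polyhedral losses. In *COLT*, 2020.

Finocchiaro, J., Frongillo, R., and Waggoner, B. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

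Gelles, R. Coding for interactive communication: a survey. *Found. Trends Theor. Comput. Sci.*, 13, 2017.

Gilbert, E. N. A comparison of signalling alphabets. *Bell Syst. Tech. J.*, 31:504–522, 1952.

Hansel, G. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris*, 258:6037–6040, 1964.

Morin, F. and Bengio, Y. Hierarchical probabilistic neural network language model. In *AISTATS*, 2005.

Ni, C., Charoenphakdee, N., Honda, J., and Sugiyama, M. On the calibration of multiclass classification with rejection. In *NeurIPS*, 2019.

Nueve, E., Waggoner, B., Kimpara, D., and Finocchiaro, J. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

Ramaswamy, H. G., Tewari, A., and Agarwal, S. Consistent algorithms for multiclass classification with a reject option. arXiv:1505.04137, 2015.

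Schulman, L. J. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 42:1745–1756, 1996.

Yuan, M. and Wegkamp, M. Classification methods with reject option based on convex risk minimization. *JMLR*, 11:111–130, 2010.

---

# Appendix

## A Proof of the Properties of the Layered Encoding

We begin with some bounds on the cubics.

**Lemma 6.** *Let $s,s'\in\mathcal K$ first differ in digit $j$, and let $\zeta\in\mathcal K$. Then $P_{s,s'}(s)=1$ and $P_{s',s}=-P_{s,s'}$. Moreover:*

*(i) If $\zeta$ agrees with $s$ in the first $j$ digits, then $0\le P_{s,s'}(\zeta)\le1$.*

*(ii) If $\zeta$ agrees with $s$ in the first $j-1$ digits, then $|P_{s,s'}(\zeta)|\le1$.*

*(iii) If $\zeta$ first differs from $s$ in digit $l<j$, then $|P_{s,s'}(\zeta)|\le19\cdot125^{\,j-l}$.*

*Proof.* The two identities hold because $T(1)=1$ and $T$ is odd.

Two elements of $\mathcal K$ that agree in the first $m$ digits are within $5^{-m}/4$ of each other. Similarly, $|s-s'|\ge5^{-j}-5^{-j}/4=\frac34\,5^{-j}$. Put $v=(2\zeta-s-s')/(s-s')$.

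In case (i), $|v-1|=2|\zeta-s|/|s-s'|\le\frac23$. So $v\in[0,\sqrt3]$, and on this interval $0\le T\le1$.

In case (ii), $\zeta$ agrees with one of $s,s'$ in the first $j$ digits. Apply (i) to $P_{s,s'}$ or to $P_{s',s}$.

In case (iii), $\zeta$ is within $5^{-(l-1)}/4$ of both $s$ and $s'$, so $|v|\le\frac{10}3\,5^{\,j-l}$. We have $|T(v)|\le1$ for $|v|\le2$, and $|T(v)|\le|v|^3/2$ for $|v|>2$. The claim follows since $\frac12\left(\frac{10}{3}\right)^3<19$. ∎

**Proof of Lemma 1.** Let $g\in G_j(y)$ be specified by $I$, $J$ and $(s'_c)$. For any class $t$, the definitions give

$$
g(E(t))=\frac1{|J|}\sum_{c\in J}\mathbf 1\big(H_c(t)=H_c(y)\big)\,P_{s_c(y),s'_c}\big(s_c(t)\big).\tag{4}
$$

Taking $t=y$ proves (a).

Now let $t\ne y$. Let $I^*$ be the first block in which $y$ and $t$ differ, and let $e$ be its right endpoint. No block in which they differ ends before $e$. Hence

$$
H_c(t)=H_c(y)\iff c\le e.\tag{5}
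$$

Every block of lower level contained in a block $I$ precedes $I$ in the order. This gives two facts.

- **(F1)** If a block $I$ of level $j$ precedes $I^*$, then $s_c(t)$ and $s_c(y)$ agree in the first $j$ digits for all $c\in I$.
- **(F2)** For all $c\in I^*$, the symbols $s_c(t)$ and $s_c(y)$ agree in the first $\lambda-1$ digits.

*Part (b).* The contents of $I^*$ for $y$ and $t$ are distinct elements of $C_\lambda$. By (F2), there is therefore a set $J\subseteq I^*$ of $b^\lambda/4$ positions at which $s_c(y)$ and $s_c(t)$ first differ in digit $\lambda$.

Let $g\in G_\lambda(y)$ be the test specified by $I^*$, $J$ and $s'_c=s_c(t)$. Let $g'\in G_\lambda(t)$ be the test specified by $I^*$, $J$ and $s'_c=s_c(y)$. By (5), these tests involve the same coordinates. Since $P_{s',s}=-P_{s,s'}$, we get $g'=-g$.

*Part (c).* Return to an arbitrary test $g\in G_j(y)$ with block $I$.

**Case 1:** $j\le\lambda$.

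Since $e$ is a multiple of $b^j$, the block $I$ lies either in $[1,e]$ or entirely to the right of $e$. There are three possibilities.

- If $I$ lies to the right of $e$, then $g(E(t))=0$ by (4) and (5).
- If $I\subseteq[1,e]$ and $I\ne I^*$, then $I$ precedes $I^*$. So $g(E(t))\ge0$ by (F1) and Lemma 6(i).
- If $I=I^*$, which requires $j=\lambda$, then $g(E(t))\ge-1$ by (F2) and Lemma 6(ii).

**Case 2:** $j>\lambda$.

Only positions $c\le e$ contribute to (4). Suppose that $c\le e$ and that $s_c(t)$ and $s_c(y)$ differ in digit $l$. Then $y$ and $t$ differ in the block of level $l$ containing $c$. This block cannot end before $e$, so it contains $e$. Thus, for each $l$, at most $b^l$ of the positions $c\le e$ have a difference in digit $l$.

Apply Lemma 6(iii) at the positions where the symbols first differ in a digit $l<j$, and Lemma 6(ii) at the other positions. This gives

$$
g(E(t))\ge-1-\frac4{b^j}\sum_{l<j}b^l\cdot19\cdot125^{\,j-l}\ge-1-76\sum_{m\ge1}\Big(\frac{125}b\Big)^m\ge-1-\frac{19000}b .
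$$

The last step uses $b\ge250$. ∎

## B Proof of Excess Risk Bounds for the LEP Surrogate

Write $\psi=\psi^{\rm LEP}$, and put

$$
\mathbf a_t=(E(t),E(t)),\qquad\mathbf h_t=(E(t),\mathbf 0),\qquad m_{yt}=m_{ty}=2\big(1+w_{\lambda(y,t)}\big).
$$

**Lemma 7.** *For all classes $y\ne t$ and all $\mathbf z$,*

$$
\psi(y,\mathbf z)+\psi(t,\mathbf z)\ge m_{yt},\tag{6}
$$

$$
\psi(t,\mathbf a_t)=0,\qquad\psi(y,\mathbf a_t)\le m_{yt},\tag{7}
$$

$$
\psi(t,\mathbf h_t)=1,\qquad\psi(y,\mathbf h_t)\le m_{yt}-1.\tag{8}
$$

*Proof.* Let $\lambda=\lambda(y,t)$. The affine pieces given by the tests $g$ and $-g$ of Lemma 1(b) sum to $m_{yt}$, which proves (6). The equalities in (7) and (8) follow from Lemma 1(a).

For $g\in G_j(y)$, put $q=1-g(E(t))$. The corresponding piece of $\psi(y,\cdot)$ equals $(1+w_j)q$ at $\mathbf a_t$, and $w_jq+1$ at $\mathbf h_t$. So the two remaining inequalities follow once we show that

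$$
(\sigma+w_j)\,q\le2(\sigma+w_\lambda)\qquad\text{for }\sigma\in\{0,1\}.
$$

All the weights lie in $[L\eta,2L\eta]\subseteq[0,1]$. We use Lemma 1(c).

- If $j<\lambda$, then $q\le1$ and $w_j\le2w_\lambda$.
- If $j=\lambda$, then $q\le2$.
- If $j>\lambda$, then $q\le2+\eta$, $\sigma+w_j\le2$ and $w_j+\eta\le w_\lambda$. Hence $(\sigma+w_j)q\le2(\sigma+w_j)+2\eta\le2(\sigma+w_\lambda)$. ∎

**Proof of Theorem 2.** Each $\psi(y,\cdot)$ is a maximum of finitely many affine functions of $8N$ coordinates. The bound on the width follows from (3), since $\log b=O(\log\log\log n)$. By (7), the range is at most $2+4L\eta=2+O(1/\log\log n)$.

Fix $\mathbf p$. Let $r(\mathbf z)=\mathbf p^\top\boldsymbol\psi(\mathbf z)$ and $r^*=\inf r$. Let $\rho$ be the regret of $\mathrm{pred}^{\rm LEP}_\tau(\mathbf z)$. It suffices to show that

$$
r(\mathbf z)-r^*\ge2\min(\tau,1-\tau)\,\rho,\tag{9}
$$

and then take the expectation over instances.

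For any class $i$, put $M_i=\sum_{y\ne i}p_ym_{yi}$. Lemma 7 gives

$$
r(\mathbf z)\ge M_i+(2p_i-1)\psi(i,\mathbf z),\qquad r(\mathbf a_i)\le M_i,\qquad r(\mathbf h_i)\le M_i+2p_i-1 .
$$

Hence, for every $i$ and every $\mathbf z$,

$$
r(\mathbf z)-r(\mathbf a_i)\ge(2p_i-1)\,\psi(i,\mathbf z),\tag{10}
$$

$$
r(\mathbf z)-r(\mathbf h_i)\ge(1-2p_i)\big(1-\psi(i,\mathbf z)\big).\tag{11}
$$

**Case 1:** $p_i\ge\frac12$ for some $i$. Predicting $i$ is optimal.

**Case 1a:** The prediction is $i$. Then $\rho=0$.

**Case 1b:** The prediction is $n+1$. Then $\rho=p_i-\frac12$ and $\psi(i,\mathbf z)\ge1-\tau$. By (10),

$$
r(\mathbf z)-r^*\ge2(1-\tau)\rho .
$$

**Case 1c:** The prediction is a class $y\ne i$. Then $\rho=p_i-p_y$, $p_y\le\frac12$ and $\psi(y,\mathbf z)<1-\tau$. By (11) for the class $y$,

$$
r(\mathbf z)-r(\mathbf h_y)\ge\tau(1-2p_y).
$$

By (6) and (8), $\psi(i,\mathbf h_y)\ge1$. So (10), applied at the point $\mathbf h_y$, gives

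$$
r(\mathbf h_y)-r(\mathbf a_i)\ge2p_i-1\ge\tau(2p_i-1).
$$

Adding these two inequalities yields $r(\mathbf z)-r^*\ge2\tau\rho$.

**Case 2:** $p_y<\frac12$ for all $y$. Abstaining is optimal.

**Case 2a:** The prediction is $n+1$. Then $\rho=0$.

**Case 2b:** The prediction is a class $y$. Then $\rho=\frac12-p_y$ and $\psi(y,\mathbf z)<1-\tau$. By (11),

$$
r(\mathbf z)-r^*\ge2\tau\rho .
$$

This proves (9) in every case. ∎

## C Proof of Excess Risk Bounds for $\alpha<\frac12$

Write $\theta=1-\alpha$, so that $\kappa=2\theta-1$. Write the surrogate as

$$
\psi(y,(\mathbf u,v))=\frac{12}\kappa\,\phi(y,\mathbf u)+2V_y(\mathbf u,v),
$$

where

$$
V_y(\mathbf u,v)=\max\Big\{\phi(y,\mathbf u)-\tfrac12,\ v,\ 0\Big\}-\theta\min(v,1).
$$

By Lemma 1, for all $y\ne t$ and all $\mathbf u$,

$$
\phi(y,\mathbf u)+\phi(t,\mathbf u)\ge2,\qquad\phi(t,E(t))=0,\qquad\phi(y,E(t))\le2+\eta,\tag{12}
$$

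and we have $\eta\le\kappa/2\le\frac12$. In particular, the predictor is well defined.

**Proof of Theorem 3.** Each $V_y$ is nonnegative, convex and piecewise linear, so the same holds for $\psi$. The width is at most $4N+1$, and (3) gives the stated bound.

At the point $(E(t),0)$ we have $V_t=0$, and $V_y\le2$ for $y\ne t$. So class $t$ has loss $0$ there, and every other class has loss at most

$$
\frac{12}\kappa(2+\eta)+4\le\frac{34}\kappa .\tag{13}
$$

This bounds the range.

It remains to verify (2). Moving $v$ to the nearest point of $[0,1]$ increases no $V_y$ and does not change the prediction, so we may assume that $v\in[0,1]$. Fix $\mathbf p$, and let $r(\mathbf u,v)=\mathbf p^\top\boldsymbol\psi(\mathbf u,v)$.

Suppose that $\phi(i,\mathbf u)\le\frac12$ for some class $i$. By (12), every other class has $\phi(y,\mathbf u)\ge\frac32$. So for $v\in[0,1]$ we have $V_i=(1-\theta)v$, and $V_y=\phi(y,\mathbf u)-\frac12-\theta v$ for $y\ne i$. Therefore

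$$
\phi(i,\mathbf u)\le\tfrac12\quad\Longrightarrow\quad r(\mathbf u,v)=r(\mathbf u,0)+2(p_i-\theta)v\quad\text{for all }v\in[0,1].\tag{14}
$$

**Case 1:** $p_i>\theta$ for some $i$. Predicting $i$ is optimal.

**Case 1a:** $\phi(i,\mathbf u)>\frac12$. By (12), $V_y\ge0$ and $2p_i-1>\kappa$,

$$
r(\mathbf u,v)\ge\frac{12}\kappa\Big[2(1-p_i)+(2p_i-1)\phi(i,\mathbf u)\Big]\ge\frac{24}\kappa(1-p_i)+6 .
$$

On the other hand, the left side of (13), together with $1-p_i<\frac12$ and $\eta\le\kappa/2$, gives

$$
r(E(i),0)\le(1-p_i)\Big[\frac{12}\kappa(2+\eta)+4\Big]\le\frac{24}\kappa(1-p_i)+5 .
$$

So the right side of (2) is at least $1$, while the regret is at most $1$.

**Case 1b:** $\phi(i,\mathbf u)\le\frac12$. If $v\le\frac12$, the prediction is $i$ and the regret is zero. Otherwise the prediction is $n+1$ and the regret is $p_i-\theta$. By (14),

$$
r(\mathbf u,v)-r(\mathbf u,0)\ge p_i-\theta .
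$$

**Case 2:** $p_y\le\theta$ for all $y$. Abstaining is optimal, so we need only consider the prediction of a class $i$. Then $\phi(i,\mathbf u)\le\frac12$ and $v\le\frac12$, and the regret is $\theta-p_i$. By (14),

$$
r(\mathbf u,v)-r(\mathbf u,1)=2(\theta-p_i)(1-v)\ge\theta-p_i .
$$

This proves (2) in every case. ∎

## D Proof of the Lower Bound

The argument combines the shrunken copies of a convex hull used by Danzer & Grünbaum (1962) with the pigeonhole step in the sunflower lemma of Erdős & Rado (1960).

**Proof of Theorem 4.** Let $S_y$ be a set of at most $k$ coordinates that determine $\psi(y,\cdot)$. Let $\mathbf u_y$ be the minimizer in the definition of range.

When $\mathbf p$ is concentrated on $y$, every prediction other than $y$ has regret at least $\alpha$. So (2) gives

$$
\psi(y,\mathbf u)<\psi(y,\mathbf u_y)+\alpha\quad\Longrightarrow\quad\mathrm{pred}(\mathbf u)=y.\tag{15}
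$$

In particular $\mathrm{pred}(\mathbf u_t)=t$, and so $\psi(y,\mathbf u_t)\ge\psi(y,\mathbf u_y)+\alpha$ for $y\ne t$. Hence $R\ge\alpha$ and $k\ge1$. Put

$$
\varepsilon=\frac\alpha{2R}\le\frac12,\qquad\gamma=\frac\varepsilon k,\qquad Q=\mathrm{conv}\{\mathbf u_1,\dots,\mathbf u_n\}.
$$

For $\beta\in[0,1]$, let $Q_y(\beta)=(1-\beta)\mathbf u_y+\beta Q$. These are subsets of $Q$ that increase with $\beta$. Since $0\le\psi(y,\cdot)\le R$ on $Q$, convexity gives

$$
\psi(y,\mathbf x)\le\psi(y,\mathbf u_y)+\alpha/2\qquad\text{for all }\mathbf x\in Q_y(\varepsilon).\tag{16}
$$

For $0\le m\le k$, call a nonempty set $A\subseteq[n]$ *$m$-aligned* if there are

- a set $Z$ of $m$ coordinates with $Z\subseteq S_y$ for all $y\in A$, and
- points $\mathbf x^y\in Q_y(m\gamma)$, one for each $y\in A$, that all agree on $Z$.

The set $[n]$ is $0$-aligned. We claim that if $A$ is $m$-aligned and $|A|\ge2$, then $m<k$ and $A$ has an $(m+1)$-aligned subset of size at least $\gamma|A|/k$.

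**Step 1: Any two classes in $A$ share a coordinate outside $Z$.** Suppose that $S_y\cap S_t\subseteq Z$ for distinct $y,t\in A$. Then some $\mathbf u\in\mathbb R^d$ agrees with $\mathbf x^y$ on $S_y$ and with $\mathbf x^t$ on $S_t$. Since $m\gamma\le\varepsilon$, (15) and (16) give both $\mathrm{pred}(\mathbf u)=y$ and $\mathrm{pred}(\mathbf u)=t$, which is impossible. In particular, $m<k$.

**Step 2: Many classes share the same new coordinate.** Fix $i\in A$. By Step 1, $S_y$ meets $S_i\setminus Z$ for every $y\in A$, including $y=i$. So there is a coordinate $c\in S_i\setminus Z$ for which the set $A'=\{y\in A:c\in S_y\}$ has size at least $|A|/k$.

**Step 3: Many of these classes can be made to agree on it.** Let $Q'$ be the set of points of $Q$ that agree with the $\mathbf x^y$ on $Z$. Let $U=\{q_c:\mathbf q\in Q'\}$. This is a compact interval that contains every $x^y_c$.

For $y\in A'$, the set $U_y=(1-\gamma)x^y_c+\gamma U$ is a subinterval of $U$ with $\gamma$ times its length. By averaging over $U$, some number $\omega$ lies in $U_y$ for all $y$ in a set $A''\subseteq A'$ of size at least $\gamma|A'|$. (If $U$ is a single point, take $A''=A'$.)

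For each $y\in A''$, choose $\mathbf q^y\in Q'$ so that the point

$$
\tilde{\mathbf x}^y=(1-\gamma)\mathbf x^y+\gamma\mathbf q^y
$$

has coordinate $c$ equal to $\omega$. These points agree on $Z\cup\{c\}$, and

$$
\tilde{\mathbf x}^y\in(1-\gamma)Q_y(m\gamma)+\gamma Q=Q_y\big(m\gamma+\gamma-m\gamma^2\big)\subseteq Q_y\big((m+1)\gamma\big).
$$

So $A''$ is $(m+1)$-aligned, which proves the claim.

Start from $[n]$ and apply the claim repeatedly. After at most $k$ applications, a single class remains. Hence $1\ge n(\gamma/k)^k$, that is,

$$
n\le\left(\frac{2k^2R}\alpha\right)^k .
$$

For the last statement of the theorem we may assume that $k\le\log n$. Taking logarithms then gives

$$
k\ge\frac{\log n}{2\log\log n+\log(2R/\alpha)} .\qquad∎
$$
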